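# Sharp regularity of optimal controls for an unsteady fluid-structure interaction problem with fixed interface

Claude

*Autonomous unpublished manuscript*

**Abstract** We study box-constrained optimal control of the Stokes equations coupled to a wave or Lamé equation across a fixed Lipschitz interface. For initial data of finite energy, we derive optimality systems for distributed and interface controls and determine the regularity of the optimal control. Suppose that the desired velocity has $\theta\in[0,\frac12)$ time derivatives in $L^2$, the desired displacement has $(\theta-\frac14)_+$, and the actuators have $\beta\in[0,\frac14]$ derivatives in the structure. Then a time-dependent optimal control lies in $H^{3/4+\theta+\beta}$. Examples without control bounds show that this exponent is sharp in every Lipschitz geometry. Under the hypotheses for which Failer, Meidner and Vexler proved $H^1$ regularity in time, the control is Lipschitz continuous and lies in $H^r$ for all $r<\frac32$. In two dimensions, for $\theta<\frac14$ and an initial fluid velocity in $H^1$, the optimality system and the $H^{3/4+\theta+\beta}$ regularity extend to Navier–Stokes flow.

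**Keywords** unsteady fluid-structure interaction, optimal control, adjoint equation, sharp regularity, Lipschitz domain

**Mathematics Subject Classification** 49K20, 49N60, 74F10

## 1 Introduction

Gradient methods for the control of fluid-structure interaction (FSI) rely on an adjoint equation, and the accuracy of their discretizations depends on the smoothness of the adjoint state and the optimal control. In the unsteady case this smoothness is not evident. The fluid regularizes its data, the structure does not, and the two exchange information across the interface.

Our starting point is the work of Failer, Meidner and Vexler [10, Theorems 3.3 and 3.4] on the Stokes–wave system in Lipschitz domains. They derive optimality systems for controls depending only on space or only on time, and show that the optimal control is in $H^1$ (on each subdomain in the first case). They assume compatible $H^2$ initial data, a desired velocity with one time derivative in a dual space, and $H^1$ actuators. Peralta and Kunisch [17] obtain optimality conditions for distributed controls and rough initial data in a variant with damping and delay. Feedback control from the interface is treated in [6, 13] for smooth domains. Regularity of the state is studied in [8] for Lipschitz domains, in [11] for smooth domains, and in [7] for polygons. For nonlinear FSI, optimality conditions are derived formally in [9]. Bucci [5] notes that such conditions appear to be missing for interface control of the Navier–Stokes–Lamé model of [3].

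We show that a force in the fluid gains one time derivative in the fluid, but exactly $\frac34$ of a derivative in the structure. This has the following consequences.

- Theorem 3.1 gives the optimality system and the regularity of the control for finite-energy initial data, $L^2$ desired states and $L^2$ actuators, with improvements for smoother data. It covers both configurations of [10], as well as space-time and interface controls.
- Theorem 3.2 improves the time regularity in [10] from $H^1$ to $W^{1,\infty}\cap H^r$, $r<\frac32$, without strengthening any hypothesis.
- Theorem 3.3 shows, by examples without control bounds, that the exponent $\frac34$ cannot be increased in any Lipschitz geometry.
- Theorem 3.4 extends Theorem 3.1 to Navier–Stokes flow in two dimensions, for an initial fluid velocity in $H^1$ and a smaller range of exponents.

We have not found these exponents or the lower bounds in the literature. Moving interfaces and three-dimensional Navier–Stokes flow are not treated.

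Several ideas in the proofs come from earlier work. Treating the structure as a boundary perturbation of the Stokes problem by means of hidden regularity goes back to [3, 12, 13]. A related loss of $\frac14+\varepsilon$ appears in the singular estimates of [6, 13]. Frequency-dependent norms and liftings are used as in [2], and Rellich's identity as in [15, 18]. Our main new tools are a resolvent estimate for the coupled system, which needs no spatial $H^2$ regularity, and a matching lower bound.

We consider the problem

$$\min J(q,u,v)=\frac{\gamma_f}{2}\int_I\|v-v_d\|_{L^2(\Omega_f)}^2dt+\frac{\gamma_s}{2}\int_I\|u-u_d\|_{L^2(\Omega_s)}^2dt+\frac\alpha2\|q\|_Q^2$$

subject to $q_a\le q\le q_b$ and

$$\begin{cases}\rho_f\partial_tv-\operatorname{div}\mathbb C_f\nabla v+\nabla p=B_fq,\quad \operatorname{div}v=0&\text{in }\Omega_f\times I,\\ \rho_s\partial_{tt}u-\operatorname{div}\mathbb C_s\nabla u=B_sq&\text{in }\Omega_s\times I,\\ (\mathbb C_f\nabla v)n_f-pn_f+(\mathbb C_s\nabla u)n_s=B_iq,\quad v=\partial_tu&\text{on }\Gamma_i\times I,\\ v=0\text{ on }\Gamma_f\times I,\quad u=0\text{ on }\Gamma_s\times I,\\ v(0)=v_0|_{\Omega_f},\quad \partial_tu(0)=v_0|_{\Omega_s},\quad u(0)=u_0.\end{cases}\tag{1.1}$$

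Here $I=(0,T)$, and $\Omega,\Omega_f,\Omega_s\subset\mathbb R^d$, $d\ge2$, are bounded Lipschitz domains with $\Omega_f\cap\Omega_s=\emptyset$ and $\overline\Omega=\overline\Omega_f\cup\overline\Omega_s$. The interface is $\Gamma_i=\partial\Omega_s\cap\Omega$. The outer boundaries are $\Gamma_f=\partial\Omega_f\cap\partial\Omega$ and $\Gamma_s=\partial\Omega_s\cap\partial\Omega$, and $n_f,n_s$ are the outer normals. The structure may be immersed or may touch $\partial\Omega$.

The stress laws are $\mathbb C_f\xi=\nu\xi$ or $\nu(\xi+\xi^T)$, and $\mathbb C_s\xi=\mu\xi$ or $\mu(\xi+\xi^T)+\mu'(\operatorname{tr}\xi)\mathrm{Id}$. The constants satisfy $\rho_f,\rho_s,\nu,\mu,\alpha>0$, $\mu',\gamma_f,\gamma_s\ge0$ and $-\infty\le q_a<q_b\le\infty$.

Section 2 collects known results and proves the resolvent and regularity estimates. Section 3 contains the optimality systems, the lower bounds and the nonlinear case.

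## 2 Regularity for the linear FSI problem

Let $H$, $H_f$, $H_s$ be the vector-valued $L^2$ spaces on $\Omega$, $\Omega_f$, $\Omega_s$, and set

$$V=H_0^1(\Omega)^d,\qquad V_{\rm div}=\{\varphi\in V\mid\operatorname{div}\varphi=0\text{ in }\Omega_f\}.$$

The spaces $V_f$ and $V_s$ consist of the restrictions of elements of $V$ and carry the $H^1$ norm. The closure $H_{\rm div}$ of $V_{\rm div}$ in $H$ contains every field that vanishes in $\Omega_f$.

We write $(\cdot,\cdot)$, $(\cdot,\cdot)_f$, $(\cdot,\cdot)_s$, $\langle\cdot,\cdot\rangle$ for the $L^2$ pairings on $\Omega$, $\Omega_f$, $\Omega_s$, $\partial\Omega_s$. The last three have the norms $\|\cdot\|_f$, $\|\cdot\|_s$, $\|\cdot\|_\partial$. All pairings are bilinear on complex functions. We put $\rho=\rho_f1_{\Omega_f}+\rho_s1_{\Omega_s}$ and

$$a_f(v,\varphi)=(\mathbb C_f\nabla v,\nabla\varphi)_f,\qquad a_s(u,\varphi)=(\mathbb C_s\nabla u,\nabla\varphi)_s,\qquad L=\operatorname{div}\mathbb C_s\nabla .$$

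By Korn's inequality, both forms are coercive on $H^1$ up to an $L^2$ term. Constants hidden in $\lesssim$ do not depend on the Laplace variable $\lambda=\sigma+i\tau$ unless stated otherwise. We always take $\sigma\ge1$.

An element of $V_f$, continued by zero, lies in $H^1(\mathbb R^d\setminus\overline\Omega_s)^d$. Stein's extension from this set gives a linear extension $E:V_f\to V$ that is bounded in the $L^2$ and $H^1$ norms. Let $\Sigma_\varepsilon$ be the part of $\Omega_s$ within distance $\varepsilon\le1$ of $\partial\Omega_s$. Applying $\sup|\psi|^2\le2\|\psi\|_{L^2}\|\psi'\|_{L^2}$ along vertical lines in the boundary charts gives

$$\|\varphi\|_\partial+\varepsilon^{-1/2}\|E\varphi\|_{L^2(\Sigma_\varepsilon)}\lesssim[\varphi]:=\|\varphi\|_f^{1/2}\|\varphi\|_{V_f}^{1/2}\qquad(\varphi\in V_f).\tag{2.1}$$

### 2.1 Known results from the literature

Throughout, the initial data have finite energy: $v_0\in H_{\rm div}$ and $u_0\in V_s$. Let $\ell\in L^1(I;V_f^*)$ and $F\in L^2(I;H_s)$. An *energy solution with loads* $(\ell,F)$ is a function $v\in L^\infty(I;H_{\rm div})$ with $v|_{\Omega_f}\in L^2(I;V_f)$ and $\int_0^tv\in L^\infty(I;V_{\rm div})$ such that, with $u=u_0+\int_0^tv|_{\Omega_s}$,

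$$(\rho v(t)-\rho v_0,\varphi)+\int_0^t\big[a_f(v,\varphi)+a_s(u,\varphi)\big]=\int_0^t\big[\ell(\varphi)+(F,\varphi)_s\big]\quad\forall\varphi\in V_{\rm div}.\tag{2.2}$$

**Proposition 2.1** (cf. [3, 8, 14]) *Energy solutions are unique. For $\ell\in L^2(I;V_f^*)$ one exists, and it depends continuously on the data in the above norms.*

*Proof* Galerkin approximations in $V_{\rm div}$ satisfy

$$\tfrac12\tfrac d{dt}\big[(\rho v,v)+a_s(u,u)\big]+a_f(v,v)=\ell(v)+(F,v)_s .$$

This gives existence and the estimate. For zero data, put $U=\int_0^tv$ and choose $\varphi=U(t)$ in (2.2). Then $(\rho U,U)+a_s(\int_0^tU,\int_0^tU)$ is nonincreasing, so $U=0$. □

Loads given on $I$ are continued by zero. We also use loads on $(0,\infty)$ that are bounded for large $t$. The energy then grows more slowly than any exponential. If $u_0=0$, the Laplace transform $\hat v(\lambda)\in V_{\rm div}$ therefore satisfies, for $\varphi\in V_{\rm div}$,

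$$\mathfrak a_\lambda(\hat v,\varphi):=\lambda(\rho\hat v,\varphi)+a_f(\hat v,\varphi)+\lambda^{-1}a_s(\hat v,\varphi)=(\rho v_0,\varphi)+\hat\ell(\varphi)+(\hat F,\varphi)_s.\tag{2.3}$$

The form $\mathfrak a_\lambda$ is symmetric and has coercive real part. By symmetry and the convolution theorem, two solutions $v^1,v^2$ with zero initial data satisfy

$$\int_I\ell^1(t)(v^2(T-t))+(F^1(t),v^2(T-t))_s\,dt=\int_I\ell^2(T-t)(v^1(t))+(F^2(T-t),v^1(t))_s\,dt.\tag{2.4}$$

Next we recall Rellich's inequality. By [18, Theorem 1.12], $\Omega_s$ is exhausted by smooth domains $D_j$ with the following property. In each of finitely many cylinders covering $\partial\Omega_s$, both $D_j$ and $\Omega_s$ are subgraphs of uniformly Lipschitz functions. These converge uniformly, and their gradients converge almost everywhere.

Fix $x_0\in\Gamma_i$. Patching the axis directions with a partition of unity gives a smooth real field $m$ with $m\cdot n\ge c_0>0$ on $\partial\Omega_s$ and on $\partial D_j$ for large $j$. We choose the partition so that, near $x_0$, $m$ equals the axis direction of one cylinder.

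**Proposition 2.2** (cf. [15]) *If $Y\in H_0^1(\Omega_s)^d$ and $LY\in H_s$, there is a unique $\mathcal NY\in L^2(\partial\Omega_s)^d$ with $a_s(Y,\varphi)+(LY,\varphi)_s=\langle\mathcal NY,\varphi\rangle$ for all $\varphi\in H^1(\Omega_s)^d$. With fixed constants $c,C>0$,*

$$c\|\mathcal NY\|_\partial^2\le2\operatorname{Re}(LY,m\cdot\nabla\overline Y)_s+C\|\nabla Y\|_s^2.\tag{2.5}$$

*Proof* Let $Y_j\in H^2\cap H_0^1(D_j)$ solve $LY_j=LY$. It is the $a_s$-orthogonal projection of $Y$ onto $H_0^1(D_j)^d$, so $Y_j\to Y$ in $H^1$. Since $\nabla Y_j=\partial_nY_j\otimes n$ on $\partial D_j$, integration by parts gives

$$2\operatorname{Re}\int_{D_j}LY\cdot(m\cdot\nabla)\overline{Y_j}=\int_{\partial D_j}(m\cdot n)\,\mathbb C_s\nabla Y_j:\nabla\overline{Y_j}+O(\|\nabla Y_j\|_s^2).$$

The boundary integrand is at least $c_0\mu|\partial_nY_j|^2$, so (2.5) holds on $D_j$ with uniform constants. Now pass to the limit in Green's formula for smooth $\varphi$ and apply the Riesz theorem. □

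A *Dirichlet wave* is a finite-energy solution of $\rho_s\partial_{tt}w=Lw$ with $w=0$ on $\partial\Omega_s$. For a finite sum of eigenmodes, integrate (2.5) over $I$ and integrate the term $(\partial_{tt}w,m\cdot\nabla w)_s$ by parts. This gives the hidden regularity estimate of [12],

$$\int_I\|\mathcal Nw\|_\partial^2\,dt\lesssim\|\nabla w(0)\|_s^2+\|\partial_tw(0)\|_s^2.\tag{2.6}$$

By density, $\mathcal Nw$, (2.6) and the time-integrated Green formula extend to all Dirichlet waves.

Finally, $k\mapsto|k|$ is bounded on $H^r(\mathbb R)$ for $0\le r<\frac32$ [4, 16]. Hence $P_{\rm ad}k=\max(q_a,\min(q_b,k))$ satisfies $\|P_{\rm ad}k\|_{H^r(I)}\lesssim1+\|k\|_{H^r(I)}$ in this range. Applying this pointwise in space, $P_{\rm ad}$ also preserves $H^r(I;L^2)$. Being Lipschitz, it preserves spatial $H^r$ regularity for $0\le r\le1$.

### 2.2 Resolvent estimates

We use the norms

$$\|\varphi\|_{f,\lambda}^2=\|\varphi\|_{V_f}^2+|\lambda|\|\varphi\|_f^2,\qquad\|\psi\|_{s,\lambda}=\|\psi\|_{H^1(\Omega_s)}+|\lambda|\|\psi\|_s ,$$

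and denote by $\|\cdot\|_{*,\lambda}$ the norm on $V_f^*$ dual to the first. Note that $[\varphi]\le|\lambda|^{-1/4}\|\varphi\|_{f,\lambda}$. The form $b_\lambda=\rho_s\lambda^2(\cdot,\cdot)_s+a_s$ satisfies

$$\operatorname{Re}\big(\bar\lambda\,b_\lambda(\psi,\bar\psi)\big)\gtrsim\sigma\|\psi\|_{s,\lambda}^2 .\tag{2.7}$$

Since $|\operatorname{Im}\lambda^2|\le2\sigma|\lambda|$, the divergence theorem gives, for $\psi\in H^1(\Omega_s)^d$,

$$2\operatorname{Re}\big[\lambda^2(\psi,m\cdot\nabla\bar\psi)_s\big]=(\sigma^2-\tau^2)\int_{\partial\Omega_s}(m\cdot n_s)|\psi|^2+O(\sigma\|\psi\|_{s,\lambda}^2).\tag{2.8}$$

For $\phi\in V$, let $R_\lambda\phi\in H^1(\Omega_s)^d$ be the solution of $\rho_s\lambda^2Z=LZ$ with the same trace as $\phi$.

**Lemma 2.1** *Let $F\in H_s$ and $\phi,\varphi\in V$. Let $Y\in H_0^1(\Omega_s)^d$ solve $\rho_s\lambda^2Y-LY=F$, and put $Z=R_\lambda\phi$. Then*

a) $\|Y\|_{s,\lambda}+\|\mathcal NY\|_\partial\lesssim\|F\|_s$,

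b) $\|Z\|_s\lesssim\|\phi\|_\partial$ *and* $\|Z\|_{s,\lambda}\lesssim|\lambda|\|Z\|_s+|\lambda|^{1/2}[\phi]+\|\phi\|_{V_f}$,

c) $|b_\lambda(Z,\varphi)|\lesssim\big(|\lambda|[\phi]+\|\phi\|_{V_f}\big)\big(|\lambda|^{1/2}[\varphi]+\|\varphi\|_{V_f}\big)$.

*Proof* By (2.7), $\sigma\|Y\|_{s,\lambda}\lesssim\|F\|_s$. By (2.5) and (2.8),

$$\|\mathcal NY\|_\partial^2\lesssim\sigma\|Y\|_{s,\lambda}^2+\|F\|_s\|Y\|_{s,\lambda}.$$

This proves a). Green's formula reads

$$b_\lambda(Y,\psi)=(F,\psi)_s+\langle\mathcal NY,\psi\rangle\qquad\forall\psi\in H^1(\Omega_s)^d.\tag{2.9}$$

For $F=\overline Z$ and $\psi=Z$ its left side vanishes. Thus $\|Z\|_s^2\lesssim\|Z\|_s\|\phi\|_\partial$.

The function $\Psi_\varphi=(1-|\lambda|\operatorname{dist}(\cdot,\partial\Omega_s))_+E\varphi$ has the same trace as $\varphi$. By (2.1) with $\varepsilon=|\lambda|^{-1}$,

$$\|\Psi_\varphi\|_{s,\lambda}\lesssim|\lambda|^{1/2}[\varphi]+\|\varphi\|_{V_f}.$$

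From $b_\lambda(Z,\overline Z)=b_\lambda(Z,\overline{\Psi_\phi})$ we get

$$\|Z\|_{s,\lambda}^2\lesssim|\lambda|^2\|Z\|_s^2+\|Z\|_{s,\lambda}\|\Psi_\phi\|_{s,\lambda},$$

which completes b). Assertion c) follows from b) and $b_\lambda(Z,\varphi)=b_\lambda(Z,\Psi_\varphi)$. □

**Theorem 2.1** *Let $\ell\in V_f^*$ and $F\in H_s$, and let $y\in V_{\rm div}$ solve $\mathfrak a_\lambda(y,\varphi)=\ell(\varphi)+(F,\varphi)_s$ on $V_{\rm div}$. There is a unique $\pi\in L^2(\Omega_f)$ such that this equation holds on $V$ with $(\pi,\operatorname{div}\varphi)_f$ added on the right. For $0\le r\le1$ and $0\le\beta<\frac12$,*

$$\|y\|_{f,\lambda}+|\lambda|^{1/4}\|y\|_\partial+|\lambda|^{-1/2}\|\pi\|_f\lesssim\|\ell\|_{*,\lambda}+|\lambda|^{-1/4}\|F\|_s,\tag{2.10}$$

$$|\lambda|^{-r}\|y\|_{H^r(\Omega)}+|\lambda|^{\beta}\|y\|_{H^{-\beta}(\Omega_s)}\lesssim|\lambda|^{-1/4}\|\ell\|_{*,\lambda}+\|F\|_s.\tag{2.11}$$

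*Proof* Let $M$ be the right side of (2.10). Testing with $H_0^1(\Omega_s)^d$ shows that $y=Z+\lambda Y$ in $\Omega_s$, with $Z=R_\lambda y$ and $Y$ as in Lemma 2.1. By (2.9), the equation becomes

$$\rho_f\lambda(y,\varphi)_f+a_f(y,\varphi)+\lambda^{-1}b_\lambda(Z,\varphi)=\ell(\varphi)-\langle\mathcal NY,\varphi\rangle.\tag{2.12}$$

The right side is $O(M\|\varphi\|_{f,\lambda})$ by (2.1) and Lemma 2.1 a).

Choose $\varphi=\bar y$. We have $b_\lambda(Z,\bar y)=b_\lambda(Z,\overline Z)$, so real parts and (2.7) give

$$\|y\|_{V_f}^2\lesssim M\|y\|_{f,\lambda}.$$

Taking moduli instead, and using Lemma 2.1 c) with $[y]\le\|y\|_{V_f}$, gives

$$|\lambda|\|y\|_f^2\lesssim M\|y\|_{f,\lambda}+\|y\|_{V_f}^2+|\lambda|^{1/2}\|y\|_f\|y\|_{V_f}.$$

Young's inequality now yields $\|y\|_{f,\lambda}\lesssim M$, and (2.1) gives the trace bound.

For $\varphi\in V$, the residual of the original equation equals that of (2.12). By Lemma 2.1 c), it is $O(M\|\varphi\|_{f,\lambda})=O(|\lambda|^{1/2}M\|\varphi\|_V)$. The map $\operatorname{div}:V\to L^2(\Omega_f)$ is onto: continue a given function to $\Omega_s$ so that it has mean zero, and solve the divergence equation in $\Omega$. The closed range theorem provides $\pi$ and its bound.

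Lemma 2.1 gives $\|y\|_{s,\lambda}\lesssim|\lambda|^{3/4}M+|\lambda|\|F\|_s$. Together with (2.10), this proves the cases $r=0,1$ of (2.11). The equation $\rho_s\lambda^2y=Ly+\lambda F$ gives the corresponding bound for $|\lambda|\|y\|_{H^{-1}(\Omega_s)}$. The remaining cases follow by interpolation, since $H^\beta(\Omega_s)=H_0^\beta(\Omega_s)$ for $\beta<\frac12$. □

### 2.3 Regularity in space and time

Fix $\sigma\ge1$. For functions vanishing for $t<0$, we define the spaces $\mathcal H^r(\mathcal B)$, with $\mathcal B$ a Hilbert space, and $\mathcal X^r$, $\mathcal Y^r$ by the squared norms

$$\int_{\mathbb R}|\lambda|^{2r}\|\hat y\|_{\mathcal B}^2\,d\tau,\qquad\int_{\mathbb R}|\lambda|^{2r}\|\hat y\|_{f,\lambda}^2\,d\tau,\qquad\int_{\mathbb R}|\lambda|^{2r}\|\hat\ell\|_{*,\lambda}^2\,d\tau .$$

For $r\ge0$, elements of $\mathcal H^r(\mathcal B)$ restrict to $H^r(I;\mathcal B)$, and they vanish at $t=0$ if $r>\frac12$. For $0\le r<\frac12$, continuation by zero maps $H^r(I;\mathcal B)$ into $\mathcal H^r(\mathcal B)$.

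**Lemma 2.2** *For every $\sigma\ge1$ and $0\le\theta<\frac12$,*

$$H^\theta(I;H_f)\subset\mathcal Y^{1/2+\theta},\qquad L^2(I;L^2(\Gamma_i)^d)+H^1(I;V_f^*)\subset\mathcal Y^{1/4},\qquad H^1(I;V_f^*)\cap L^2(I;H_f)\subset\mathcal Y^{3/4}.$$

*Proof* The norm $\|\cdot\|_{*,\lambda}$ is bounded by multiples of $|\lambda|^{-1/2}\|\cdot\|_f$, of $|\lambda|^{-1/4}\|\cdot\|_\partial$, and of $\|\cdot\|_{V_f^*}$. This gives the first two inclusions.

For the third, write $\lambda\hat\ell=\widehat{\ell'}+\ell(0)-e^{-\lambda T}\ell(T)$. The first term contributes a finite amount because $\ell'\in L^2(I;V_f^*)$. For the other two, expand in the eigenfunctions of the $V_f$ inner product relative to $H_f$, with eigenvalues $\kappa_j\ge1$. For $t\in\{0,T\}$,

$$\int_{\mathbb R}|\lambda|^{-1/2}\|\ell(t)\|_{*,\lambda}^2\,d\tau=\sum_j\int_{\mathbb R}\frac{|\ell_j(t)|^2\,d\tau}{|\lambda|^{1/2}(\kappa_j+|\lambda|)}\lesssim\sum_j\kappa_j^{-1/2}|\ell_j(t)|^2.$$

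The last sum is bounded by a multiple of $\sum_j\big(\|\ell_j\|_{L^2(I)}^2+\kappa_j^{-1}\|\ell_j'\|_{L^2(I)}^2\big)<\infty$. □

**Theorem 2.2** *Let $0\le\theta<\frac12$, let $\ell\in\mathcal Y^{1/2+\theta}$ have compact support, and let $G\in H^{(\theta-1/4)_+}(I;H_s)$. The energy solution $y$ with zero initial data and loads $(\ell,\int_0^tG)$ satisfies*

$$y|_{\Omega_f}\in\mathcal X^{1/2+\theta}=\mathcal H^{1+\theta}(H_f)\cap\mathcal H^{1/2+\theta}(V_f),\qquad y|_{\Gamma_i}\in\mathcal H^{3/4+\theta}(L^2(\Gamma_i)^d),$$

$$y\in\mathcal H^{3/4+\theta-r}(H^r(\Omega)^d),\qquad y|_{\Omega_s}\in\mathcal H^{3/4+\theta+\beta}(H^{-\beta}(\Omega_s)^d)$$

*for $0\le r\le1$ and $0\le\beta<\frac12$. There is a unique pressure $\pi\in H^\theta(I;L^2(\Omega_f))$ such that (2.2) holds on $V$ with $\int_0^t(\pi,\operatorname{div}\varphi)_f$ added on the right. If $\theta\ge\frac14$, then $\partial_ty\in L^\infty(I;H_s)$.*

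*Proof* By assumption, $|\lambda|^{1/2+\theta}(\|\hat\ell\|_{*,\lambda}+|\lambda|^{-3/4}\|\hat G\|_s)$ is square integrable in $\tau$. The stated inclusions therefore follow from Theorem 2.1 with $F=\hat G/\lambda$.

The residual of (2.2) vanishes on $V_{\rm div}$, so it has the form $(\Pi(t),\operatorname{div}\varphi)_f$. By (2.10), $\Pi\in\mathcal H^{1+\theta}(L^2(\Omega_f))$. We take $\pi=\Pi'$.

Now let $\theta\ge\frac14$. Then $y\in H^1(I;H_s)\cap L^2(I;V_s)$, and its trace lies in $H^1(I;L^2(\partial\Omega_s)^d)$ and vanishes at $t=0$. Test (2.2) with a Dirichlet eigenfunction $\psi_j$, where $-L\psi_j=\rho_s\omega_j^2\psi_j$. For $y_j=(y,\psi_j)_s$ this gives

$$\rho_s(y_j''+\omega_j^2y_j)=(G,\psi_j)_s-\langle\mathcal N\psi_j,y\rangle,\qquad y_j(0)=y_j'(0)=0.$$

Let $\psi$ be a finite combination of the $\psi_j$, and let $w$ be the Dirichlet wave with data $(0,\psi)$. Duhamel's formula and one integration by parts in time give

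$$\rho_s(\partial_ty(t),\psi)_s=\int_0^t(G(t'),\partial_tw(t-t'))_s-\langle\mathcal Nw(t-t'),\partial_ty(t')\rangle\,dt'.$$

By (2.6), the right side is $O(\|\psi\|_s)$, uniformly in $t\in I$. □

The next lemma converts the initial data of the structure into a load on the fluid.

**Lemma 2.3** *Let $\phi\in V_{\rm div}$. There is $\ell_0\in L^2(I;L^2(\Gamma_i)^d)+H^1(I;V_f^*)$, depending only on $\phi,v_0,u_0$, with the following property. If $v$ is the energy solution with loads $(\ell,F)$, then $v-\phi$ coincides on $I\times\Omega_f$ with the energy solution for the initial data $((v_0-\phi)1_{\Omega_f},0)$ and the loads $(\ell+\ell_0,F)$.*

*In particular, if $\ell\in L^2(I;V_f^*)$, then $v\in H^\theta(I;H_f)$ for all $\theta<\frac12$.*

*Proof* Changing $\phi$ inside $\Omega_s$, we may assume $L\phi=0$ there. Split $u_0=u_0^h+w_0$ with $Lu_0^h=0$ and $w_0\in H_0^1(\Omega_s)^d$. Let $w$ be the Dirichlet wave with data $(w_0,(v_0-\phi)|_{\Omega_s})$, continued by zero to $\Omega_f$. Then $v-\phi-\partial_tw$, with displacement $u-u_0^h-t\phi-w$, is the required solution for

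$$\ell_0(\varphi)=-\langle\mathcal Nw,\varphi\rangle-a_f(\phi,\varphi)-a_s(u_0^h+t\phi,E\varphi).$$

This load has the stated regularity by (2.6).

For the last assertion take $\phi=0$. By (2.3) and (2.10), the $H_f$ norm of the transformed solution is bounded by a multiple of

$$|\lambda|^{-1/2}\big(\|\hat\ell+\hat\ell_0\|_{V_f^*}+\|\hat F\|_s\big)+|\lambda|^{-1}\|v_0\|_f .$$

After multiplication by $|\lambda|^\theta$, this is square integrable. □

## 3 Optimal control problem

### 3.1 Existence and uniqueness of solutions

We fix $\beta\in[0,\frac14]$ and consider four configurations. The first two are those of [10] with rougher actuators. Control operators that are not mentioned are zero.

**Configuration C1** $Q=H^N$, $B_fq=\sum_jg_f^jq^j|_{\Omega_f}$ and $B_sq=\sum_jg_s^jq^j|_{\Omega_s}$, with $g_f^j\in L^2(I)$ and $g_s^j\in H^\beta(I)$.

**Configuration C2** $Q=L^2(I)^N$, $B_fq=\sum_jq^jh^j|_{\Omega_f}$ and $B_sq=\sum_jq^jh^j|_{\Omega_s}$, with $h^j\in H$ and $h^j|_{\Omega_s}\in H^\beta(\Omega_s)^d$.

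**Configuration C3** $Q=L^2(I;H)$, $B_fq=q|_{\Omega_f}$ and $B_sq=q|_{\Omega_s}$.

**Configuration C4** $Q=L^2(I;L^2(\Gamma_i)^d)$ and $B_iq=q$.

The set $Q_{\rm ad}$ is defined by the bounds $q_a\le q\le q_b$, imposed componentwise almost everywhere. The state is the energy solution with $\ell=(B_fq,\cdot)_f+\int_{\Gamma_i}B_iq\cdot(\cdot)$ and $F=B_sq$. For the desired states we assume:

**(A$_\theta$)** $0\le\theta<\frac12$, $u_d\in H^{(\theta-1/4)_+}(I;H_s)$ and $v_d\in H^\theta(I;H_f)$. For $\theta=\frac14$, we also allow $v_d\in H^1(I;V_f^*)\cap L^2(I;H_f)$ instead.

Thus (A$_0$) asks only for square integrability, and the hypothesis of [10] is a case of (A$_{1/4}$).

By Proposition 2.1, the reduced functional $j(q)=J(q,u(q),v(q))$ is continuous and strongly convex. It therefore has a unique minimizer $\bar q\in Q_{\rm ad}$.

### 3.2 Necessary optimality conditions

For a state $(v,u)$, the adjoint equation is $z(T)=0$ together with

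$$-\frac d{dt}(\rho z,\varphi)+a_f(z,\varphi)+(z^p,\operatorname{div}\varphi)_f+a_s\Big(\int_t^Tz,\varphi\Big)=\gamma_f(v-v_d,\varphi)_f+\gamma_s\Big(\int_t^T(u-u_d),\varphi\Big)_s\tag{3.1}$$

for all $\varphi\in V$. More precisely, $z=y(T-\cdot)$, where $y$ is the energy solution with zero initial data and loads $(f,\int_0^tG)$, with

$$f=\gamma_f(v-v_d)(T-\cdot),\qquad G=\gamma_s(u-u_d)(T-\cdot).$$

The adjoint pressure is $z^p=-\pi(T-\cdot)$. The adjoint $B^*$ of the control operator is given as follows:

- C1: $(B^*z)^j=\int_Ig_f^jz\,dt$ on $\Omega_f$ and $(B^*z)^j=\int_Ig_s^jz\,dt$ on $\Omega_s$.
- C2: $(B^*z)^j=(z,h^j)$.
- C3: $B^*z=z$.
- C4: $B^*z=z|_{\Gamma_i}$.

**Theorem 3.1** *Let $v_0\in H_{\rm div}$ and $u_0\in V_s$, and let* (A$_\theta$) *hold.*

1. *A control $\bar q$ is optimal if and only if, with $\bar z$ the adjoint of its state,*
$$\bar q=P_{\rm ad}(-\alpha^{-1}B^*\bar z).\tag{3.2}$$

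2. *The function $\bar z(T-\cdot)$ has on $I$ the regularity stated in Theorem 2.2, and $\bar z^p\in H^\theta(I;L^2(\Omega_f))$.*

3. *The optimal control satisfies:*
   - C1: $\bar q^j|_{\Omega_f}\in H^1(\Omega_f)^d$ *and* $\bar q^j|_{\Omega_s}\in H^{\min(1,\,3/4+\theta+\beta)}(\Omega_s)^d$.
   - C2: $\bar q\in H^{3/4+\theta+\beta}(I)^N$.
   - C3: $\bar q\in H^{3/4+\theta}(I;H)\cap L^2(I;H^{\min(1,\,3/4+\theta)}(\Omega)^d)$ *and* $\bar q|_{\Omega_f}\in H^{1+\theta}(I;H_f)\cap L^2(I;H^1(\Omega_f)^d)$.
   - C4: $\bar q\in H^{3/4+\theta}(I;L^2(\Gamma_i)^d)$.

*Proof* Let $(\delta v,\delta u)$ be the state for a control $\delta q$ and zero initial data. Apply (2.4) with $v^1=\delta v$ and $v^2=y$. Since $\delta u=\int_0^t\delta v$, Fubini's theorem gives

$$(B^*z,\delta q)_Q=\int_I\gamma_f(v-v_d,\delta v)_f+\gamma_s(u-u_d,\delta u)_s\,dt.\tag{3.3}$$

Hence $j'(q)=\alpha q+B^*z$. By convexity, optimality is equivalent to $(\alpha\bar q+B^*\bar z,q-\bar q)_Q\ge0$ for all $q\in Q_{\rm ad}$. This is (3.2).

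Lemmas 2.2 and 2.3 show that $f\in\mathcal Y^{1/2+\theta}$. Since $\bar u\in W^{1,\infty}(I;H_s)$, we also have $G\in H^{(\theta-1/4)_+}(I;H_s)$. Theorem 2.2 now gives assertion 2.

All temporal exponents in assertion 3 are below $\frac32$, and all spatial ones are at most $1$. By Section 2.1, it therefore suffices to prove the regularity for $B^*\bar z$. For C3 and C4 this is contained in assertion 2. For C2 we have

$$(\bar z,h^j)_f\in H^{1+\theta}(I),\qquad(\bar z,h^j)_s\in H^{3/4+\theta+\beta}(I),$$

and $\beta\le\frac14$.

For C1, the assertion on $\Omega_f$ follows from $\bar z\in L^2(I;V_f)$. On $\Omega_s$, put $r=\min(1,\frac34+\theta+\beta)$. Then $y\in\mathcal H^{-\beta}(H^r(\Omega)^d)$, and the continuation by zero of $e^{\sigma t}g_s^j(T-t)$ lies in $H^\beta(\mathbb R)$. Parseval's formula expresses $\int_Ig_s^j\bar z\,dt$ as a frequency integral. By the Cauchy–Schwarz inequality, this integral converges absolutely in $H^r$. □

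*Remark 3.1* Suppose that $|\Gamma_s|>0$ and $\theta\ge\frac14$, as in [10]. Then $\bar z\in H^1(I;H)\cap L^2(I;V)$. Define $\tilde u(t)\in V_s$ by $a_s(\tilde u,\psi)=\gamma_s(\bar u-u_d,\psi)_s$ for $\psi\in V_s$, and put $\bar z^u=\int_t^T(\bar z-\tilde u)$. Then $(\bar z,\bar z^p,\bar z^u)$ solves the symmetric adjoint system [10, (3.4)]. We do not normalize the pressure, because the interface condition determines its mean.

The actuators of [10] give more than Theorem 3.1 states.

**Theorem 3.2** *In configuration* C2*, let $h^j\in V_{\rm div}$, $v_d\in H^1(I;V_f^*)\cap L^2(I;H_f)$ and $u_d\in L^2(I;H_s)$. Then, for all initial data of finite energy,*

$$\bar q\in W^{1,\infty}(I)^N\cap H^r(I)^N\qquad\text{for every }r<\tfrac32 .$$

*Proof* Theorem 2.2 applies with $\theta=\frac14$. For $h=h^j$ write

$$(y,h)=\rho_f^{-1}(\rho y,h)+(1-\rho_s/\rho_f)(y,h)_s .$$

By Theorem 2.2, $(y,h)_s$ is Lipschitz continuous. It also lies in $H^r(I)$ for all $r<\frac32$, because $h|_{\Omega_s}\in H^{\beta'}$ for all $\beta'<\frac12$. By (2.2),

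$$\frac d{dt}(\rho y,h)=(f,h)_f+\Big(\int_0^tG,h\Big)_s-a_f(y,h)-a_s\Big(\int_0^ty,h\Big).$$

We have $(v_d,h)_f\in H^1(I)$ and $y\in H^{3/4}(I;V_f)\cap L^2(I;V_s)$. Moreover, $\bar v\in L^\infty(I;H_f)\cap H^{\beta'}(I;H_f)$ by Lemma 2.3. Each term on the right therefore lies in $L^\infty(I)\cap H^{\beta'}(I)$ for all $\beta'<\frac12$. The projection $P_{\rm ad}$ preserves both asserted spaces. □

A function whose derivative has a jump is neither in $C^1$ nor in $H^{3/2}$. Theorem 3.2 thus reaches the limit that applies whenever the control meets a bound with nonzero slope.

### 3.3 Sharpness of the exponents

We first show that (2.11) is attained, using a boundary layer of width $\tau^{-1/2}$ at $x_0$.

**Lemma 3.1** *Let $\sigma\ge1$, let $\tau\ge\tau_0(\sigma)$ be large, and put $\lambda=\sigma+i\tau$. There are $f_\tau\in H_f$ and $h_\tau\in H^1(\Omega_s)^d$ with*

$$\|f_\tau\|_f=1,\qquad\|h_\tau\|_{H^r(\Omega_s)}\lesssim\tau^r\quad(|r|\le\tfrac14),$$

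*such that the solution $y\in V_{\rm div}$ of $\mathfrak a_\lambda(y,\varphi)=(f_\tau,\varphi)_f$ satisfies*

$$\|y\|_\partial\gtrsim|(y,h_\tau)_s|\gtrsim\sigma^{-4}\tau^{-3/4}.$$

*Proof* Choose coordinates $x=(x',x_d)$ with $x_0=0$ and the following property. In a neighborhood $\mathcal O\subset\Omega$ of $0$, we have $m=\mathbf e_d$, and $\Omega_s$ lies below a graph with Lipschitz constant $K$.

Fix real functions $0\ne\psi\in C_c^\infty(\{|x'|<1\})$ and $\chi\in C_c^\infty(\mathbb R)$ with $\chi=1$ on $[-K-1,K+1]$. Fix also a cutoff $\eta\in C_c^\infty(\mathbb R)$ with small support and $\eta=1$ near $0$. For $\delta=\tau^{-1/2}$ put

$$w=\delta^{-\frac{d-1}2}\Big[(\partial_1\psi)\big(\tfrac{x'}\delta\big)\chi\big(\tfrac{x_d}\delta\big)\mathbf e_d-\psi\big(\tfrac{x'}\delta\big)\chi'\big(\tfrac{x_d}\delta\big)\mathbf e_1\Big],\qquad\tilde w=\delta^{-\frac{d-1}2}(\partial_1\psi)\big(\tfrac{x'}\delta\big)\eta(x_d)\mathbf e_d .$$

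For large $\tau$, both fields are supported in $\mathcal O$ and agree on $\partial\Omega_s$, and $\operatorname{div}w=0$. Scaling gives

$$\|w\|_\partial\simeq1,\qquad\|\nabla w\|_\partial\lesssim\tau^{1/2},\qquad\|\nabla^kw\|_f\lesssim\tau^{k/2-1/4},\qquad[w]\lesssim1,$$

$$\|m\cdot\nabla\tilde w\|_s\lesssim1,\qquad\|\nabla\tilde w\|_s\lesssim\tau^{1/2},\qquad\|L\tilde w\|_s\lesssim\tau .$$

Let $Z=R_\lambda w$ and $\tau\ge2\sigma$. By Lemma 2.1,

$$\|Z\|_{s,\lambda}\lesssim\tau\|Z\|_s+\tau^{1/2}\lesssim\tau .$$

Apply (2.5) to $Y=Z-\tilde w$, for which $LY=\rho_s\lambda^2Z-L\tilde w$. We use only that the right side of (2.5) is nonnegative. With (2.8), this yields

$$\tau^2\|w\|_\partial^2\lesssim\sigma\|Z\|_{s,\lambda}^2+\tau^2\|Z\|_s+\tau(\|Z\|_{s,\lambda}+1)\lesssim\sigma\tau^2\|Z\|_s+\sigma\tau^{3/2}.$$

Hence $\|Z\|_s\gtrsim\sigma^{-1}$ for large $\tau$.

Set $h_\tau=\overline Z$. Its norms in $H^1$, $L^2$ and $H^{-1}$ are $O(\tau)$, $O(1)$ and $O(\tau^{-1})$, the last because $\rho_s\lambda^2Z=LZ$. Interpolation gives the asserted bounds for $h_\tau$.

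Let $\tilde y\in V_{\rm div}$ solve $\mathfrak a_\lambda(\tilde y,\varphi)=(h_\tau,\varphi)_s$, and put $\Lambda=\tau^{3/4}\|\tilde y\|_f$. By (2.10),

$$\Lambda\lesssim1,\qquad\|\tilde y\|_{V_f}\lesssim\tau^{-1/4},\qquad[\tilde y]\lesssim\Lambda^{1/2}\tau^{-1/2}.$$

The field equal to $w$ in $\Omega_f$ and to $Z$ in $\Omega_s$ lies in $V_{\rm div}$. Testing with it gives

$$\|Z\|_s^2=\rho_f\lambda(\tilde y,w)_f+a_f(\tilde y,w)+\lambda^{-1}b_\lambda(Z,\tilde y).$$

The first term is $O(\Lambda)$. After integration by parts, the second is bounded by a multiple of

$$\|\tilde y\|_f\|\nabla^2w\|_f+\|\tilde y\|_\partial\|\nabla w\|_\partial\lesssim\Lambda+\Lambda^{1/2}.$$

By Lemma 2.1 c), the third is $O(\Lambda^{1/2}+\tau^{-1/4})$. Thus $\sigma^{-2}\lesssim\Lambda^{1/2}+\tau^{-1/4}$, and $\Lambda\gtrsim\sigma^{-4}$ for large $\tau$.

Finally choose $f_\tau=\overline{\tilde y}|_{\Omega_f}/\|\tilde y\|_f$. By symmetry,

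$$(y,h_\tau)_s=\mathfrak a_\lambda(\tilde y,y)=\|\tilde y\|_f=\Lambda\tau^{-3/4}.$$

Since $y=R_\lambda y$ in $\Omega_s$, Lemma 2.1 b) gives $|(y,h_\tau)_s|\lesssim\|y\|_\partial$. □

**Theorem 3.3** *Let the Lipschitz domains, the material parameters, $T$, $\alpha$ and the finite-energy initial data be arbitrary. Let $\gamma_f>0$, $q_a=-\infty$, $q_b=\infty$, $N=1$, $0\le\theta<\frac12$ and $0\le\beta\le\frac14$. In each configuration there are $v_d\in H^\theta(I;H_f)$, $u_d\in H^1(I;H_s)$ and, for* C1 *and* C2*, actuators of the stated class such that, for every $\varepsilon>0$:*

- C1: $\bar q|_{\Omega_s}\notin H^{3/4+\theta+\beta+\varepsilon}(\Omega_s)^d$.
- C2: $\bar q\notin H^{3/4+\theta+\beta+\varepsilon}(I)$.
- C3: $\bar q|_{\Omega_s}$ *lies neither in* $H^{3/4+\theta+\varepsilon}(I;H_s)$ *nor in* $L^2(I;H^{3/4+\theta+\varepsilon}(\Omega_s)^d)$.
- C4: $\bar q\notin H^{3/4+\theta+\varepsilon}(I;L^2(\Gamma_i)^d)$.

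*Proof* Denote by $y[f]$ the energy solution with zero initial data and loads $(f,0)$.

*Step 1: a lower bound on $I$.* In the notation of Lemma 3.1, let $y^\tau=y[e^{i\tau t}f_\tau]$ on $(0,\infty)$. Theorem 2.1 gives

$$\|\hat y^\tau(1+i\tau')\|_s+\|\hat y^\tau(1+i\tau')\|_\partial\lesssim|1+i\tau'|^{-3/4}\,|1+i(\tau'-\tau)|^{-1}.$$

Splitting the frequency integral at $|\tau'|=\tau/2$, we obtain

$$\int_0^\infty e^{-2t}\big(\|y^\tau\|_s^2+\|y^\tau\|_\partial^2\big)dt\lesssim\tau^{-3/2}.\tag{3.4}$$

Put $g_\tau(t)=e^{-\lambda t}$ and $\zeta_\tau=\int_Ig_\tau y^\tau dt$. We have $\hat y^\tau(\lambda)=y/\sigma$, with $y$ from Lemma 3.1. For $\sigma\ge2$, (3.4) shows that $\zeta_\tau-y/\sigma$ is $O(e^{-(\sigma-1)T}\tau^{-3/4})$ in both $\|\cdot\|_s$ and $\|\cdot\|_\partial$.

Fix $\sigma$ so large that $e^{-(\sigma-1)T}$ is a sufficiently small multiple of $\sigma^{-5}$. From now on, constants may depend on $\sigma$. For large $\tau$,

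$$|(\zeta_\tau,h_\tau)_s|\gtrsim\tau^{-3/4},\qquad\|\zeta_\tau\|_\partial\gtrsim\tau^{-3/4}.\tag{3.5}$$

*Step 2: higher norms.* Integration by parts and interpolation give $\|g_\tau\|_{H^r(I)}\lesssim\tau^r$ for $|r|\le\frac14$. Consider the three functions

$$\zeta_\tau|_{\Omega_s},\qquad(y^\tau,h_\tau)_s,\qquad y^\tau|_{\Gamma_i}$$

in the scales $H^r(\Omega_s)^d$, $H^r(I)$ and $H^r(I;L^2(\Gamma_i)^d)$, respectively.

For $r=0$ their norms are $O(\tau^{-3/4})$ by (3.4). For $r=\frac14$ their norms are at least a multiple of $\tau^{-1/2}$, by (3.5) and the $H^{-1/4}$ bounds for $h_\tau$ and $g_\tau$. The interpolation inequality between the orders $0$ and $r$ then shows that their norms are at least a multiple of $\tau^{r-3/4}$ for every $r\ge\frac14$.

*Step 3: fixed data.* For $f\in H^\theta(I;H_f)$, $g\in H^\beta(I)$ and $h\in H^\beta(\Omega_s)^d$, consider the maps

$$(f,g)\mapsto\int_Ig\,y[f]|_{\Omega_s}dt,\qquad(f,h)\mapsto(y[f],h)_s,\qquad f\mapsto y[f]|_{\Gamma_i}.$$

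They are bounded into $L^2$. The norms of $e^{i\tau t}f_\tau$, $g_\tau$ and $h_\tau$ are $O(\tau^\theta)$, $O(\tau^\beta)$ and $O(\tau^\beta)$. By Step 2, the first two maps are unbounded into $H^r$ for $r>\frac34+\theta+\beta$, and the third for $r>\frac34+\theta$. Taking real and imaginary parts, the same is true for real arguments.

For such $r$, the set of arguments whose image has $H^r$ norm at most $n$ is closed, by weak lower semicontinuity. It has empty interior, since a linear or bilinear map that is bounded on a ball is bounded. Baire's theorem gives $f,g,h$ whose images lie in none of these spaces $H^r$.

For C3, use $\beta=0$. If $y[f]|_{\Omega_s}$ belonged to $L^2(I;H^r)$ or to $H^r(I;H_s)$, then the first or the second image, respectively, would belong to $H^r$.

*Step 4: the desired states.* In C1 take $g_s^1=g(T-\cdot)$ and $g_f^1=0$. In C2 take $h^1=h1_{\Omega_s}$. Put $\bar z=y[f](T-\cdot)$ and $\bar q=-\alpha^{-1}B^*\bar z$, and let $(\bar v,\bar u)$ be the state of $\bar q$. Define

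$$v_d=\bar v|_{\Omega_f}-\gamma_f^{-1}f(T-\cdot),\qquad u_d=\bar u .$$

By Lemma 2.3, $v_d\in H^\theta(I;H_f)$. By construction, $\bar z$ is the adjoint state and (3.2) holds. Hence $\bar q$ is optimal. □

In particular, the $H^1$ conclusions of [10] hold for all data and bounds in our classes if and only if $\theta+\beta\ge\frac14$.

### 3.4 Navier–Stokes flow in two dimensions

Let $d=2$. As in [3, 14], we add $\rho_f(v\cdot\nabla)v$ to the left side of the fluid equation in (1.1), and $\frac{\rho_f}2(v\cdot n_f)v$ to the right side of the stress condition. In (2.2) this replaces $\ell$ by $\ell-\mathfrak c(v,v,\cdot)$, where

$$\mathfrak c(w,v,\varphi)=\frac{\rho_f}2\big[((w\cdot\nabla)v,\varphi)_f-((w\cdot\nabla)\varphi,v)_f\big].$$

Let $\mathcal W=L^2(I;V_f)\cap L^4(I\times\Omega_f)^2$. By Hölder's inequality, $\int_I\mathfrak c\,dt$ is bounded on $\mathcal W^3$. By Ladyzhenskaya's inequality, the energy norm controls the norm of $\mathcal W$. The proof of Proposition 2.1 therefore applies to $\ell\in\mathcal W^*$, and (2.3), (2.4) remain valid. We denote by $S:\mathcal W^*\to\mathcal W$ the solution operator for zero initial data and $F=0$.

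For $0\le\kappa\le1$, interpolation gives

$$\|\varphi\|_{H^\kappa(\Omega_f)}\lesssim|\lambda|^{(\kappa-1)/2}\|\varphi\|_{f,\lambda}.\tag{3.6}$$

Since $H^{1/4}(\mathbb R;H^{1/2}(\Omega_f))\subset L^4(\mathbb R\times\Omega_f)$, elements of $\mathcal X^0$ restrict to $\mathcal W$. The dual embedding gives $\mathcal W^*\subset\mathcal Y^0$. These statements hold for any bounded interval in place of $I$.

Finally, put $\mathcal X^\kappa(\mathbb R)=H^{1/2+\kappa}(\mathbb R;H_f)\cap H^\kappa(\mathbb R;V_f)$.

**Lemma 3.2** *Let $\mathcal K$ be a finite sum of operators $y\mapsto\mathfrak c(w,y,\cdot)$, with the three arguments in any order and with coefficients $w\in\mathcal W$.*

a) *$\mathrm{Id}+S\mathcal K$ is an isomorphism of $\mathcal W$.*

b) *Let $\kappa\ge0$ and $0\le r<\frac12+\kappa$. Suppose that the coefficients extend to compactly supported elements of $\mathcal X^\kappa(\mathbb R)$, and that $y_0\in\mathcal X^r$ for every $\sigma\ge1$. Then, for large $\sigma$, the solution of $y+S\mathcal Ky=y_0$ on $I$ extends to an element $y\in\mathcal X^r$ with $\mathcal Ky\in\mathcal Y^r$.*

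*Proof* a) The operator $S$ is causal, and $\mathcal K$ is local in time. Divide $I$ into finitely many intervals on which the $\mathcal W$ norms of the coefficients are small. Then solve successively by Neumann series.

b) By (2.10), $S$ is bounded from $\mathcal Y^r$ to $\mathcal X^r$, uniformly in $\sigma$. We show that the norm of $\mathcal K:\mathcal X^r\to\mathcal Y^r$ tends to zero as $\sigma\to\infty$. The Neumann series then converges in $\mathcal X^r$, and a) identifies its restriction to $I$.

We use the usual frequency splitting for products. Pair $e^{-\sigma t}\mathfrak c(w,y,\cdot)$ with a test function $\varphi$ and take Fourier transforms in time. The frequencies of $w$, $e^{-\sigma t}y$ and $\varphi$ satisfy $\tau_1+\tau_2+\tau_3=0$. Put

$$n_1=|1+i\tau_1|,\qquad n_2=|\sigma+i\tau_2|,\qquad n_3=|\sigma+i\tau_3|,$$

and let $n$ and $n_0$ be the largest and smallest of these numbers. Each $n_j$ is at most the sum of the other two, so the two largest are comparable.

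Each term of $\mathfrak c$ has one differentiated factor. Of the other two factors, at least one has $n_j\ge n/2$. Estimate that one in $H^{2\varepsilon}$ and the other in $H^{1-2\varepsilon}$. In two dimensions, their product is then bounded in $L^2$.

By (3.6) and duality, it remains to estimate $\iint k\,A_1(\tau_1)A_2(\tau_2)A_3(\tau_3)$ for nonnegative $A_j\in L^2(\mathbb R)$, where

$$k=n^{-1/2+\varepsilon}n_0^{-\varepsilon}\,n_1^{-\kappa}n_2^{-r}n_3^{r}.$$

If $n_2$ is not the smallest, then $n_3\lesssim n_2$. Otherwise $n_1\simeq n_3\simeq n$. In both cases,

$$k\lesssim n^{-1/2+e}n_0^{-e},\qquad e=\varepsilon+(r-\kappa)_+,$$

and $e<\frac12$ for small $\varepsilon>0$.

Consider the region where $n_i=n_0$, and let $j\ne i$, so that $n_j\simeq n$. By the Cauchy–Schwarz inequality, the integral over this region is bounded by a multiple of

$$\prod_l\|A_l\|_{L^2}\cdot\sup_{\tau_j}\Big(n_j^{2e-1}\int_{n_i\le n_j}n_i^{-2e}\,d\tau_i\Big)^{1/2}\lesssim\prod_l\|A_l\|_{L^2}.$$

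Thus the operator norm is $O(\|w\|_{\mathcal X^\kappa(\mathbb R)})$, uniformly in $\sigma$.

If $w$ has bounded frequency support, then $n_0=n_1$ for large $\sigma$, and the supremum is $O(\sigma^{e-1/2})$. Such functions are dense in $\mathcal X^\kappa(\mathbb R)$, which proves the claim. □

**Theorem 3.4** *Let $d=2$, and let* (A$_\theta$) *hold with $\theta<\frac14$. Let the initial data have finite energy, and assume $v_0=\phi$ in $\Omega_f$ for some $\phi\in V_{\rm div}$.*

*In each of the configurations* C1–C4*, the nonlinear state equation is uniquely solvable, and an optimal control exists. Every local minimizer $\bar q$ satisfies (3.2), where $\bar z$ is the unique solution of (3.1) with*

$$\mathfrak c(\bar v,\varphi,\bar z)+\mathfrak c(\varphi,\bar v,\bar z)$$

*added on the left. Assertions 2 and 3 of Theorem 3.1 hold.*

*Proof* The first two steps follow the classical pattern of [1, 14].

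*Step 1: existence.* Since $\mathfrak c(v,v,v)=0$, Galerkin approximations $v_n$ obey the linear energy estimate. For each basis function $\varphi$, the functions $(\rho v_n,\varphi)$ have derivatives bounded in $L^{4/3}(I)$. Hence a subsequence converges weakly in $H$ at every time.

Compactness of $H_f\subset V_f^*$ and dominated convergence give strong convergence in $L^2(I;V_f^*)$. Interpolation with the bound in $L^2(I;V_f)$ gives strong convergence in $L^2(I;L^4(\Omega_f)^2)$. This suffices to pass to the limit in $\mathfrak c$.

The difference of two solutions solves $y+S\mathcal Ky=0$ for an operator $\mathcal K$ as in Lemma 3.2, so it vanishes in the fluid. Proposition 2.1 then gives uniqueness. The same compactness argument applies to the states of a weakly convergent minimizing sequence and yields an optimal control.

*Step 2: the optimality system.* The fluid velocity solves $v+S\mathfrak c(v,v,\cdot)=v_{\rm lin}(q)$ in $\mathcal W$, where $v_{\rm lin}(q)$ is the linear state. By Lemma 3.2 a) and the implicit function theorem, it is differentiable in $q$. So is the full state, which is the linear energy solution with the additional load $-\mathfrak c(v,v,\cdot)$. Its derivative $\delta v$ at $\bar q$ has the additional load

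$$-\mathfrak c(\bar v,\delta v,\cdot)-\mathfrak c(\delta v,\bar v,\cdot).$$

The reversed adjoint $y$ has the loads $(f-\mathcal Ky,\int_0^tG)$, where

$$\mathcal Ky=\mathfrak c(w,\cdot,y)+\mathfrak c(\cdot,w,y),\qquad w=\bar v(T-\cdot).$$

It exists and is unique by Lemma 3.2 a). The convective terms cancel in (2.4), which gives (3.3). The variational inequality at a local minimizer then gives (3.2).

*Step 3: regularity of the state.* Let $(\ell,F)$ be the loads of $\bar q$. By Lemma 2.3, $\bar v-\phi$ agrees on $I\times\Omega_f$ with the solution $\tilde v$ for zero initial data and loads $(\ell+\ell_0-\mathfrak c(\bar v,\bar v,\cdot),F)$. Since $\mathcal W^*\subset\mathcal Y^0$, (2.10) gives $\tilde v\in\mathcal X^0$. Multiplying $\phi+\tilde v$ by a smooth cutoff in time, we extend $\bar v$ to a compactly supported element of $\mathcal X^0(\mathbb R)$.

On $I$ we have

$$\tilde v+S\big[\mathfrak c(\bar v,\tilde v,\cdot)+\mathfrak c(\tilde v,\phi,\cdot)\big]=y_0,$$

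where $y_0$ has zero initial data and the loads $(\ell+\ell_0-\mathfrak c(\phi,\phi,\cdot),F)$. By Lemma 2.2 and (2.10), $y_0\in\mathcal X^{1/4}$ for every $\sigma$. Lemma 3.2 b), with $\kappa=0$ and $r=\frac14$, shows that $\bar v$ extends to a compactly supported element of $\mathcal X^{1/4}(\mathbb R)$.

*Step 4: regularity of the adjoint.* By Step 3, $f\in H^\theta(I;H_f)$. By Theorem 2.2, the solution $y_0$ with loads $(f,\int_0^tG)$ lies in $\mathcal X^{1/2+\theta}$ for every $\sigma$. Apply Lemma 3.2 b) to the operator $\mathcal K$ of Step 2, with $\kappa=\frac14$ and $r=\frac12+\theta<\frac34$. For large $\sigma$ it shows that, on $I$, $y$ is the energy solution for a compactly supported fluid load $f-\mathcal Ky\in\mathcal Y^{1/2+\theta}$.

Theorem 2.2 now gives assertion 2 of Theorem 3.1. Assertion 3 was deduced from assertion 2 and (3.2) alone, so it holds as well. □
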